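\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NP}{\mathit{NP}}
\newcommand{\MoV}{\mathrm{MoV}}
\newcommand{\DoW}{\mathrm{DoW}}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Inapproximability of\\
Multi-Winner Election Control via Social Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In multi-winner election control, $t$ parties with $k$ candidates each compete
for $k$ seats under a scoring rule. A campaign for or against one party spreads
through a directed network of voters from a bounded set of seeds, and ties are
resolved in favor of that party. The main theorem of Abouei Mehrizi and D'Angelo
states that the best achievable change in the party's number of seats, or in its
margin of seats, is $\NP$-hard to approximate within any factor. Their argument
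for the constructive case uses five constructions, chosen according to $t$, $k$,
and the scoring function.

We give a short proof by one reduction from Vertex Cover that does not depend on
the scoring function. It rests on a telescoping sum: influencing all the cyclic
shifts of a suitable preference list moves the same normalized amount of score
under every rule. A small change gives the destructive case. Both results hold
for every $t\ge2$, every $k\ge1$, and every non-increasing, non-constant scoring
function, even when the diffusion is deterministic.
\end{abstract}

\begin{keyword}
Computational Social Choice \sep Election Control \sep Social Influence \sep
Hardness of Approximation.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A political message posted by a few users of a social network may reach many
voters and alter how they rank the candidates. Election control via social
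influence is the problem of choosing those few users. In a parliamentary
election, success is naturally measured in seats: a \emph{constructive} campaign
tries to win seats for a target party, and a \emph{destructive} one tries to take
seats away from it.

Abouei Mehrizi and D'Angelo~\cite{AD} formalized this problem with two objectives,
the \emph{difference of winners} and the \emph{margin of victory}. Their main
result states that, under a general scoring rule, neither can be approximated
within any factor unless $\mathit{P}=\NP$. A reduction has to make a seat depend
on solving a hard problem exactly. The obstacle is the scoring rule, since
promoting a candidate by one position may be worth much at one rank and nothing
at another. In~\cite{AD} this leads to a case analysis on the ranks at which the
scoring function drops.

\paragraph{Our results}
We remove the case analysis by promoting each target candidate \emph{once from
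every rank}. The gains then add up to the difference between the highest and the
lowest score, which we take as the unit. What remains is a count of covered edges
in a graph. This proves the constructive and destructive inapproximability
theorems of~\cite{AD}, for both objectives and in the same model, including its
tie-breaking rule. The proof applies to all $t\ge 2$ parties, all $k\ge1$ seats,
and all non-increasing, non-constant scoring functions, on directed networks with
all edge weights equal to~$1$. The only result we import is the $\NP$-hardness of
Vertex Cover.

\paragraph{Outline}
Section~\ref{sec:related} compares the proof with earlier ones and gives the
origin of its ingredients. Section~\ref{sec:model} recalls the model,
Section~\ref{sec:hardness} contains the proofs, and
Section~\ref{sec:conclusion} concludes.

\section{Related Works}
\label{sec:related}

Kempe et al.~\cite{KKT} proved that influence maximization is $\NP$-hard by means
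of a network in which sets point to their elements. We use this network, with
vertices pointing to their incident edges. Wilder and Vorobeychik~\cite{WV}
applied influence maximization to single-winner plurality elections. They gave
constant-factor algorithms for the margin measured in votes, and showed that the
probability of victory is hard to approximate within any factor, already with two
candidates~\cite[Theorem~2]{WV}. Like~\cite{AD}, we follow their principle of
making it hard to tell a zero optimum from a positive one. Castiglioni et
al.~\cite{CFLG} obtained such a gap for plurality elections with messages on
several candidates, by combining a Set Cover network with separate components
that adjust the initial scores.

The closest work is the proof of Theorem~1 in~\cite{AD} (we refer to the arXiv
version). It has two constructions for $t=3$, $k=2$ and three for $t,k>2$. Two of
the latter add candidates and extend the scoring function. The destructive case,
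Theorem~2 there, is given in outline. The source problem of those reductions also
needs to be changed. It asks whether $B$ seeds can activate \emph{all} the nodes
of a deterministic network, and this is decidable in linear time: the answer is
yes exactly when at most $B$ strongly connected components have no incoming edge.
Starting from Vertex Cover closes this gap. The results of~\cite{AD} on
straight-party voting are separate, and we do not revisit them.

Blocks of cyclically shifted votes are a standard way to set scores. We take the
term \emph{circular block} from Betzler and Dorn~\cite[Lemma~1]{BD}, who also
rotate three candidates to equalize their gains~\cite[Section~5]{BD}. Altering
such a block to transfer points between two candidates is likewise known;
see~\cite[Lemma~1]{BD} and~\cite[Lemma~B.1]{HHS}. Our addition is to use circular
blocks for the \emph{influenced} voters as well, which makes the whole reduction
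independent of the scoring function.

\section{Multi-winner Election Control}
\label{sec:model}

We recall the definitions of~\cite{AD}.

\paragraph{Model for influence diffusion}
The voters are the nodes of a directed graph $G=(V,E)$ with edge weights
$b_{uv}\in[0,1]$. In the Independent Cascade Model, a set $S\subseteq V$ of seeds
is active at the start, and each node $u$ that becomes active has one independent
chance to activate each out-neighbor $v$, with probability $b_{uv}$. All our
instances are \emph{deterministic}, meaning that every weight is $1$. The final
active set $A_S$ then consists of the nodes reachable from $S$.

\paragraph{Model for multi-winner election control}
There are $t$ parties $C_j=\{c_1^j,\dots,c_k^j\}$, $1\le j\le t$, and hence $m=tk$
candidates. The members of $C_1$ are the \emph{targets}, and all other candidates
are \emph{opponents}. Every voter ranks the $m$ candidates. Inactive voters keep
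their lists, and active voters update theirs once, as follows.
\begin{itemize}
\item In the constructive case, each maximal run of consecutive targets trades
places with the opponent directly above it, if there is one.
\item In the destructive case, each such run trades places with the opponent
directly below it, if there is one.
\end{itemize}
Each voter then gives $f(r)$ points to the candidate at rank $r$, where the
\emph{scoring function} satisfies $f(1)\ge\dots\ge f(m)$ and $f(1)>f(m)$. The $k$
candidates with the largest total scores win. Ties are broken by party index and
then by candidate index, smaller first, so a target beats an opponent with the
same score.

\paragraph{Objective Functions}
Let $\F(C_j,S)$ be the expected number of winners from $C_j$ when the seed set is
$S$, and let $M(S)=\F(C_1,S)-\max_{j\ge2}\F(C_j,S)$. The constructive difference
of winners and margin of victory are
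\[
\DoW_c(S)=\F(C_1,S)-\F(C_1,\emptyset),\qquad \MoV_c(S)=M(S)-M(\emptyset).
\]
With the destructive update, they are
\[
\DoW_d(S)=\F(C_1,\emptyset)-\F(C_1,S),\qquad \MoV_d(S)=M(\emptyset)-M(S).
\]
Given a budget $B$, the problems CDW, CMEC, DDW, and DMEC ask for a set of at most
$B$ seeds that maximizes $\DoW_c$, $\MoV_c$, $\DoW_d$, and $\MoV_d$, respectively.
Our proofs also apply if exactly $B$ seeds are required. An
$\alpha$-approximation algorithm returns a feasible set whose value is at least
$\alpha$ times the optimum, where $\alpha>0$ may depend on the instance.

\section{Hardness Results}
\label{sec:hardness}

A set \emph{covers} an undirected graph $H=(U,D)$ if it contains an endpoint of
every edge in $D$. Vertex Cover asks whether some set of at most $B$ vertices
covers $H$, and is $\NP$-hard~\cite{Karp}. We may assume that $D\ne\emptyset$ and
$1\le B\le|U|$.

\paragraph{Constructive Election Control}
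To see the idea, let $t=k=2$ and consider four voters who hold the cyclic shifts
of $c_1^2\succ c_1^1\succ c_2^2\succ c_2^1$. Together they give all candidates the
same score. If all four are activated, then $c_i^1$ overtakes $c_i^2$ three times,
from ranks $2$, $3$, and $4$, and so takes $f(1)-f(4)$ points from it, whatever
$f$ is. We attach such groups of voters to the edges of $H$, and give one target a
deficit that is made up only when every edge is covered.

\begin{thrm}
\label{thm:constructive}
For every $t\ge2$, $k\ge1$, and non-increasing, non-constant scoring function $f$,
approximating CDW or CMEC within any factor $\alpha>0$ is $\NP$-hard, even on
deterministic instances.
\end{thrm}

\begin{proof}
Adding a constant to $f$, or multiplying it by a positive constant, never changes
the winners. So assume that
\[
f(1)+\dots+f(m)=0\qquad\text{and}\qquad f(1)-f(m)=1 .
\]
In particular, activating one voter changes each score by at most $1$.

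\emph{Blocks.}
The \emph{circular block} of a list consists of $m$ voters holding its $m$ cyclic
shifts. Each candidate takes each rank once, and so gets $0$ points from the
block. We use this in two ways.

For a \emph{transfer block from $y$ to $x$}, take the circular block of a list
with $y$ first and $x$ last, and exchange $x$ and $y$ in that one list. The block
now gives $1$ to $x$, $-1$ to $y$, and $0$ to everyone else.

A \emph{paired block} is the circular block of the list
\begin{equation}
\label{eq:list}
c_1^2\succ c_1^1\succ c_2^2\succ c_2^1\succ\dots\succ c_k^2\succ c_k^1
\succ(\text{any remaining candidates}).
\end{equation}
No two targets are adjacent in any of its lists. Hence the update just swaps each
$c_i^1$ with $c_i^2$, unless $c_i^1$ is first. Activating a whole paired block
therefore moves
\begin{equation}
\label{eq:telescope}
\sum_{r=2}^{m}\bigl(f(r-1)-f(r)\bigr)=1
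\end{equation}
point from $c_i^2$ to $c_i^1$ for every $i$, and changes no other score.

\emph{Reduction.}
Given $(H,B)$, put $L=2B+1$ and $T=L|D|$. Keep the budget $B$ and create the
following voters.
\begin{enumerate}
\item For each $u\in U$, a paired block, one of whose voters is identified
with~$u$.
\item For each $\{u,v\}\in D$, $L$ paired blocks, with edges of weight $1$ from
$u$ and from $v$ to all their voters.
\item $T$ transfer blocks from $c_k^1$ to $c_k^2$.
\end{enumerate}
There are no other edges. The construction takes time polynomial in $m$ and the
size of $H$, and it does not use $f$.

Let $S$ be any set of at most $B$ voters, and let $w$ be $L$ times the number of
edges of $H$ with an endpoint in $S$. Then
\begin{equation}
\label{eq:gap}
w=T\ \text{ if $S$ covers $H$,}\qquad w\le T-L\ \text{ otherwise.}
\end{equation}
The set $A_S$ consists of the $w$ paired blocks of those edges and at most $B$
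further voters, all of them seeds.

\emph{Winners.}
Write $s(c)$ for the final score of $c$. Initially $c_k^1$ has score $-T$, $c_k^2$
has score $T$, and all others have score $0$. An activation never lowers the score
of a target or raises that of an opponent. Thus, by~\eqref{eq:telescope},
\[
w-T\le s(c_k^1)\le w-T+B,\qquad T-w-B\le s(c_k^2)\le T-w,
\]
while every other target has score at least $0$ and every other opponent has
score at most $0$.

If $S$ covers $H$, then $s(c_k^1)\ge0\ge s(c_k^2)$, and the targets win all $k$
seats. Otherwise $s(c_k^1)<0<s(c_k^2)$, by~\eqref{eq:gap} and $L>B$, and the
winners are $c_1^1,\dots,c_{k-1}^1$ and $c_k^2$. The second case includes
$S=\emptyset$. Hence $\DoW_c(S)=1$ and $\MoV_c(S)=2$ if $S$ covers $H$, and both
are $0$ otherwise.

If $H$ has a vertex cover of size at most $B$, then it has one of size exactly
$B$, and the optimum is positive. An $\alpha$-approximate solution then has
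positive value, so it covers $H$. If $H$ has no such vertex cover, then no
feasible solution covers $H$. Testing whether the returned set covers $H$
therefore decides Vertex Cover.
\end{proof}

\paragraph{Destructive Election Control}
The same network serves for the destructive problems. This time the targets start
with a lead, which they lose only when every edge is covered.

\begin{thrm}
\label{thm:destructive}
For every $t\ge2$, $k\ge1$, and non-increasing, non-constant scoring function $f$,
approximating DDW or DMEC within any factor $\alpha>0$ is $\NP$-hard, even on
deterministic instances.
\end{thrm}

\begin{proof}
Normalize $f$ as before and make two changes to the reduction. First, write each
pair in~\eqref{eq:list} as $c_i^1\succ c_i^2$. In a paired block, the destructive
update swaps each $c_i^1$ with $c_i^2$, unless $c_i^1$ is last.
By~\eqref{eq:telescope}, activating the block moves one point from $c_i^1$ to
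$c_i^2$ for every $i$, and changes no other score. Second, replace item~3 by
$T-1$ transfer blocks from $c_i^2$ to $c_i^1$ for every $i$.

For $|S|\le B$, the description of $A_S$ and~\eqref{eq:gap} remain valid. Put
$d=T-1-w$. Once the $w$ paired blocks are updated, each target has score $d$, each
member of $C_2$ has score $-d$, and all others have score $0$. The remaining active
voters lower the score of each target, and raise that of each opponent, by amounts
in $[0,B]$.

If $S$ covers $H$, then $d=-1$. All targets end with negative scores and all
opponents with non-negative scores. There are at least $k$ opponents, so no target
wins. Otherwise $d\ge L-1=2B$. All targets end with at least $B$ points and all
opponents with at most $B$, so the targets win all $k$ seats. The second case
includes $S=\emptyset$. Hence $\DoW_d(S)=k$ and $\MoV_d(S)>k$ if $S$ covers $H$,
and both are $0$ otherwise. The last paragraph of the proof of
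Theorem~\ref{thm:constructive} now applies unchanged.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conclusion}

The inapproximability of multi-winner election control follows from Vertex Cover
and the identity~\eqref{eq:telescope}. For given $t\ge2$, $k\ge1$, and direction
of the campaign, a single family of instances is hard for all non-increasing,
non-constant scoring functions at once. The case $k=1$ is consistent with the
constant-factor algorithms of~\cite{WV}, because those measure the margin in
votes, whereas the objectives here count seats.

Our proof uses the rule that an influenced voter moves each target by at most one
position. It would be interesting to know whether equally short reductions exist
when the size of the move depends on the amount of influence received.

\end{document}
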